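# An Inverse-Square Trade-off Between Budget and Duration in Temporal Shortest Path Interdiction

Claude

*Autonomous unpublished manuscript*

## Abstract

In the temporal shortest duration path interdiction problem, arcs of total cost at most $B$ are deleted from a directed temporal graph in order to make the fastest remaining $s$-$t$-path as slow as possible. Boeckmann, Thielen, and Wittmann proved that approximating this problem within a factor below $3/2$ is $\mathcal{NP}$-hard.

We ask how much additional budget a polynomial-time algorithm needs in order to reach a $1/\rho$ fraction of the optimal duration. For every fixed $\rho\ge2$, we show that a budget of $(1+\mathcal O(1/\rho^2))B$ suffices. Assuming the Unique Games Conjecture and $\mathcal P\neq\mathcal{NP}$, a budget of $(1+1/(66\rho^2))B$ does not suffice for any fixed $\rho\ge1$, even on acyclic graphs with unit costs. For unit costs, our algorithm also gives an $\mathcal O(\sqrt B)$-approximation that respects the budget. An explicit example shows, without complexity assumptions, that both guarantees have the best possible order relative to the natural linear relaxation.

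Finally, we prove that the shortest duration and shortest traversal versions, which are polynomial-time solvable on extension-parallel graphs, are strongly $\mathcal{NP}$-hard on series-parallel graphs.

**Keywords and phrases** Temporal Graphs, Interdiction Problems, Bicriteria Approximation, Hardness of Approximation, Integrality Gaps

## 1 Introduction

Timetabled networks are naturally described by temporal graphs, in which every arc has a departure time. One measure of the vulnerability of such a network is how long the fastest trip from $s$ to $t$ can be made by cancelling connections within a budget. Computing this value is the *temporal shortest duration path interdiction problem* (T-SDP-IP) of Boeckmann, Thielen, and Wittmann [4].

Since the problem is $\mathcal{NP}$-hard, an efficient algorithm has to concede something. It can settle for a smaller duration, spend more than the budget, or do both. This paper studies the exchange rate between the two concessions.

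### 1.1 Previous Work

We begin with temporal graphs. A cheapest set of temporal arcs that meets all temporal $s$-$t$-paths can be found in polynomial time [3, 4]. Building on this, it is shown in [4] that interdiction is easy when a path is judged by its start time alone or by its arrival time alone. For the duration and for the total traversal time, the same paper proves strong $\mathcal{NP}$-hardness, excludes approximation ratios below $3/2$, and gives exact algorithms on extension-parallel graphs. It contains no approximation algorithm for general graphs.

The complementary problem prescribes the duration and minimizes the number of deletions. On undirected temporal graphs, Dondi and Lafond [6] prove that its edge version is $\mathcal{APX}$-hard, and they approximate it within $2\log_2(2\ell)$, where $\ell$ is the prescribed number of time steps. Node deletions are studied in [6, 8]. These results do not describe what can be gained by relaxing the duration by a large factor, and we know of no published bounds for that regime.

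We turn to static graphs. Here, shortest path interdiction is $\mathcal{NP}$-hard to approximate within a factor below $2$ [10]. Under the Unique Games Conjecture (UGC) [11], Lee [12] excludes every constant ratio, even if the budget may be exceeded by a constant factor. For maximum flow interdiction, Burch et al. [5] obtain a trade-off of inverse-linear form: their algorithm either exceeds the budget by a factor of at most $1+\varepsilon$ or loses a factor of at most $1+1/\varepsilon$ in the objective.

Our main reduction starts from Svensson's UGC-based hardness theorem for DAG vertex deletion [14]. A proof of the UGC has appeared in a 2026 preprint [13]. We keep the assumption visible in our statements; given [13], it can be dropped.

### 1.2 Our Contribution

Call an algorithm a $(\rho,\beta)$-approximation if it spends at most $\beta B$ and reaches at least a $1/\rho$ fraction of the best duration attainable with budget $B$. A routine decomposition of the time axis into overlapping windows gives $\beta=1+\mathcal O(1/\rho)$. We show that the true dependence is inverse-square.

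- For every fixed $\rho\ge2$, there is a deterministic polynomial-time $(\rho,1+\mathcal O(1/\rho^2))$-approximation (Theorem 9).
- Assuming the UGC and $\mathcal P\ne\mathcal{NP}$, there is no polynomial-time $(\rho,1+1/(66\rho^2))$-approximation for any fixed $\rho\ge1$ (Theorem 14).

In particular, the problem behaves very differently from its static counterpart. For unit costs, the algorithm yields an $\mathcal O(\sqrt B)$-approximation without any additional budget (Corollary 10). Theorem 15 gives explicit instances on which no rounding of the natural linear relaxation improves the order of either guarantee.

Both bounds on the trade-off persist under waiting time constraints (Theorem 17). We also show that, unless $\mathcal P=\mathcal{NP}$, the exact algorithms of [4] cannot be extended from extension-parallel to series-parallel graphs (Theorem 16).

## 2 Problem Definition

We use the model of [4]. A *temporal graph* $G=(V,R)$ is a directed multigraph with $m$ arcs in which every arc $r$ has a *start time* $\tau(r)\in\mathbb Q$ and a *traversal time* $\lambda(r)\in\mathbb Q_{\ge0}$. Its *arrival time* is $\tau(r)+\lambda(r)$. An arc $r'$ *can follow* $r$ if it leaves the node that $r$ enters and $\tau(r')\ge\tau(r)+\lambda(r)$.

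A *temporal path* is a sequence $(r_1,\dots,r_z)$ in which each arc can follow its predecessor. Nodes and arcs may repeat. The *duration* of the path is $\tau(r_z)+\lambda(r_z)-\tau(r_1)$, and its *traversal time* is $\sum_i\lambda(r_i)$. We write $\mathrm{SD}(G)$ for the minimum duration of a temporal $s$-$t$-path, with $\mathrm{SD}(G)=\infty$ if there is none. Terms such as acyclic and series-parallel refer to the multigraph without its times.

▶ **Definition 1.** *The problem T-SDP-IP is the following.*

INSTANCE: *A temporal graph $G=(V,R)$, nodes $s\ne t$, costs $c:R\to\mathbb Q_{\ge0}$, and a budget $B\in\mathbb Q_{>0}$.*

TASK: *Maximize $\mathrm{SD}(G_S)$ over all $S\subseteq R$ with $c(S)\le B$, where $G_S:=(V,R\setminus S)$.*

The optimal value is denoted by $\mathrm{OPT}$. Measuring paths by their traversal time instead gives the problem T-STP-IP.

▶ **Definition 2.** *For $\rho,\beta\ge1$, a* $(\rho,\beta)$-approximation *is an algorithm that always returns a set $S\subseteq R$ with $c(S)\le\beta B$ and $\mathrm{SD}(G_S)\ge\mathrm{OPT}/\rho$.*

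## 3 Approximation Algorithms and Matching Lower Bounds

This section introduces a linear relaxation, rounds it with an inverse-square loss, and then shows that a loss of this order is unavoidable.

### 3.1 The Linear Relaxation

For $L>0$, a *fractional $L$-cut* is a vector $x\in[0,1]^R$ such that $\sum_i x(r_i)\ge1$ for every temporal $s$-$t$-path $(r_1,\dots,r_z)$ of duration less than $L$. Its cost is $c(x):=\sum_r c(r)x(r)$. A violated constraint can be found by shortest path computations in the digraph of the relation "can follow", one for each first arc. Hence, a cheapest fractional $L$-cut can be computed in polynomial time.

Fix a fractional $L$-cut $x$. For a time $a$ and an arc $r$, consider the temporal paths $(r_1,\dots,r_z)$ that leave $s$ at time $a$ or later and have $r_z=r$. Let $d_a(r)$ be the minimum of $1$ and all the corresponding sums $x(r_1)+\dots+x(r_{z-1})$. These values are computable in polynomial time, and the definitions give the following properties.

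▶ **Observation 3.**

1. *$d_a(r)$ is nondecreasing in $a$.*
2. *If $r'$ can follow $r$, then $d_a(r')\le d_a(r)+x(r)$.*
3. *If $r$ leaves $s$ and $\tau(r)\ge a$, then $d_a(r)=0$.*
4. *If $r$ enters $t$ and arrives before time $a+L$, then $d_a(r)+x(r)\ge1$.*

Our baseline combines two standard tools: cutting at a threshold on fractional distances (see, e.g., [7]) and the shifting technique [1, 9].

▶ **Proposition 4.** *Given a fractional $L$-cut $x$ and an integer $K\ge1$, a set $S$ with $\mathrm{SD}(G_S)\ge L/(K+1)$ and $c(S)\le(1+1/K)c(x)$ can be found in time polynomial in the input size and $K$.*

**Proof.** Rescale time so that $L=K+1$. Choose $o\in\{0,\dots,K-1\}$ and $\theta\in(0,1]$ uniformly and independently, and let $a_j:=o+jK$ for $j\in\mathbb Z$. Put $r$ into $S$ if, for some $j$,
$$\tau(r)\in[a_j,a_{j+1}+1)\quad\text{and}\quad d_{a_j}(r)<\theta\le d_{a_j}(r)+x(r).$$
An $s$-$t$-path of duration less than $1$ that starts in $[a_j,a_{j+1})$ arrives before $a_{j+1}+1=a_j+L$. By Observation 3, its last arc with $d_{a_j}(r)<\theta$ exists and belongs to $S$.

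The expected number of windows $[a_j,a_{j+1}+1)$ containing $\tau(r)$ is $1+1/K$, so $\Pr[r\in S]\le(1+1/K)x(r)$. For each $o$, the set $S$ changes only $\mathcal O(m)$ times as $\theta$ varies. We list all outcomes and return a cheapest one. ◀

### 3.2 Rounding with an Inverse-Square Loss

Proposition 4 pays twice for every arc in the overlap of two windows. We avoid most of this payment in two ways.

If the distance of an arc changes little from one window to the next, a small increase of the threshold makes the second cut unnecessary. The threshold must occasionally be reset, but this happens in only an $\mathcal O(1/K)$ fraction of the overlaps.

If the distance changes substantially, we interpolate between the different distances with a weight that depends on the threshold itself. This lowers the probability of cutting the arc outside the overlaps by enough to pay for the second cut.

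**Preparation.** Let $K\ge24$ be an integer, let $\eta:=2/K$, and rescale time so that $L=3K+1$. We may assume that
$$x(r)\le\eta\quad\text{for all } r\in R.$$
To achieve this, subdivide each arc $r$ into $K$ arcs of cost $c(r)$ and value $x(r)/K$. The first inherits the times of $r$, and the others have start time $\tau(r)+\lambda(r)$ and traversal time $0$. This preserves $c(x)$ as well as the $s$-$t$-paths and their durations. Removing one or more pieces of $r$ can be replaced by removing $r$ at no additional cost.

**Random choices.** Choose an *offset* $o\in\{0,\dots,K-1\}$ uniformly, and let $a_j:=o+jK$ for $j\in\mathbb Z$. An arc $r$ *belongs to phase $j$* if $\tau(r)\in[a_j,a_{j+1})$. Independently, let
$$\zeta:=\begin{cases}1&\text{with probability }1-1/K,\\ 1-6\eta&\text{with probability }1/K.\end{cases}$$
The smaller value will protect arcs whose distance is close to $1$, which are the ones affected by resets. We have $\zeta\ge1/2$ and
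$$A:=\mathbb E[1/\zeta]=1+\frac{12}{K(K-12)}\le1+\frac{24}{K^2}.$$
Finally, choose $\theta_0\in(0,\zeta]$ uniformly, and let $\theta_j\in(0,\zeta]$ be congruent to $\theta_0+3j\eta$ modulo $\zeta$. Given $o$ and $\zeta$, every $\theta_j$ is uniform in $(0,\zeta]$.

**Potentials.** Write $y_j(r):=d_{a_j}(r)$. Omitting the argument $r$, define
$$\mathrm{lo}_j:=\max\{y_{j-2},\,y_{j-1}-\eta\},\qquad \mathrm{hi}_j:=\min\{y_j,\,y_{j-1}+\eta\},$$
$$g_j:=\mathrm{hi}_j-\mathrm{lo}_j,\qquad \Phi_j:=\theta_j\,\mathrm{lo}_j+(1-\theta_j)\,\mathrm{hi}_j .$$
Since $y_{j-2}\le y_{j-1}\le y_j$, we have $g_j\ge0$ and
$$y_{j-2}\le\Phi_j\le y_j,\qquad |\Phi_j-y_{j-1}|\le\eta. \tag{1}$$

An arc $r$ is *$j$-inside* if $\Phi_j(r)<\theta_j$. It is *$j$-hit* if $\Phi_j(r)<\theta_j\le\Phi_j(r)+x(r)$. Because $\Phi_j=\mathrm{hi}_j-\theta_jg_j$, the latter condition is equivalent to
$$\mathrm{hi}_j(r)<\theta_j\,(1+g_j(r))\le\mathrm{hi}_j(r)+x(r). \tag{2}$$
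The only random choice on which $\mathrm{hi}_j(r)$ and $g_j(r)$ depend is the offset. Therefore,
$$\Pr[r\text{ is }j\text{-hit}\mid o,\zeta]\le\frac{x(r)}{\zeta\,(1+g_j(r))}. \tag{3}$$

**The removed arcs.** An arc $r$ of phase $j$ is put into $S$ if one of the following rules applies.

- **Rule 1:** $r$ is $j$-hit.
- **Rule 2:** $\tau(r)<a_j+1$, and $r$ is $(j-1)$-hit but not $j$-inside.

▶ **Lemma 5.** *Every outcome satisfies $\mathrm{SD}(G_S)\ge1$.*

**Proof.** The inequality in Observation 3(2) is preserved by maxima, minima, addition of constants, and convex combinations. Thus,
$$\Phi_j(r')\le\Phi_j(r)+x(r)\quad\text{whenever $r'$ can follow $r$.} \tag{4}$$

Suppose that $G_S$ contains a temporal $s$-$t$-path $P$ of duration less than $1$, and let $i$ be the phase of its first arc. Then $P$ arrives before $a_{i+1}+1$, so each of its arcs belongs to phase $i$ or starts in $[a_{i+1},a_{i+1}+1)$. Call an arc of $P$ *reached* if it is $i$-inside, or if it belongs to phase $i+1$ and is $(i+1)$-inside. The first arc is reached, since Observation 3(3) and (1) give $\Phi_i=0$ for it.

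Let $r$ be a reached arc. If $r$ belongs to phase $i+1$ and is $(i+1)$-inside, put $j:=i+1$. Otherwise, put $j:=i$. In both cases, $r$ is $j$-inside. Since $r\notin S$, it is not $j$-hit: this follows from Rule 1 if $r$ belongs to phase $j$, and from Rule 2 otherwise. Consequently,
$$\Phi_j(r)+x(r)<\theta_j. \tag{5}$$
By (4), the next arc of $P$, if there is one, is $j$-inside. If $j=i+1$, it also belongs to phase $i+1$. Hence, it is reached.

By induction, (5) holds for the last arc $r$ of $P$ and some $j\in\{i,i+1\}$. This arc arrives before $a_{i+1}+1=a_{i-2}+L$. Observation 3 and (1) yield
$$\Phi_j(r)+x(r)\ge y_{i-2}(r)+x(r)\ge1\ge\theta_j,$$
which contradicts (5). ◀

To bound the cost, fix an arc $r$ and define
$$\varphi:=\lfloor\tau(r)\rfloor,\qquad p:=d_{\varphi-2K}(r),\qquad q:=d_{\varphi-K}(r).$$
These numbers are not random. For any offset, the phase $j$ of $r$ satisfies $\varphi-K<a_j\le\varphi$, so
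$$y_{j-2}(r)\le p\le q\le y_j(r). \tag{6}$$
Rule 2 can apply only if $a_j=\varphi$. This holds for exactly one offset, which we call *critical*. For the critical offset, $y_{j-2}(r)=p$ and $y_{j-1}(r)=q$.

We call $r$ *calm* if $q-p\le\eta$ and $p\le1-5\eta$.

▶ **Lemma 6.** *If $r$ is calm, then $\Pr[r\in S]\le(A+2/K^2)\,x(r)$.*

**Proof.** By (3), Rule 1 applies with probability at most $A\,x(r)$.

Suppose that the offset is critical, that $\zeta=1$, and that $r$ is $(j-1)$-hit. By (1),
$$p-\eta\le\Phi_{j-1}(r)<\theta_{j-1}\le p+\eta+x(r)\le1-3\eta .$$
Thus, the threshold is not reset, and
$$\theta_j=\theta_{j-1}+3\eta>p+2\eta\ge q+\eta\ge\Phi_j(r).$$
So $r$ is $j$-inside, and Rule 2 does not apply.

Rule 2 therefore requires both the critical offset and $\zeta<1$, an event of probability $1/K^2$. Given this event, (3) bounds the probability that $r$ is $(j-1)$-hit by $2x(r)$. ◀

▶ **Lemma 7.** *If $r$ is not calm, then $\Pr[r\in S]\le A\,x(r)$.*

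**Proof.** By (3), Rule 2 applies with probability at most $A\,x(r)/K$. It suffices to show that, for every fixed offset, Rule 1 applies with probability at most $(1-1/K)A\,x(r)$. Let $j$ be the phase of $r$.

*Case 1: $g_j(r)\ge\eta$.* The claim follows from (3), because $1/(1+\eta)=K/(K+2)\le1-1/K$.

*Case 2: $g_j(r)<\eta$.* By definition,
$$g_j=\min\{y_j-y_{j-1},\eta\}+\min\{y_{j-1}-y_{j-2},\eta\},$$
so $y_j(r)-y_{j-2}(r)=g_j(r)<\eta$. By (6), we have $q-p<\eta$. As $r$ is not calm, it follows that $p>1-5\eta$. Now (1) and (6) give
$$\Phi_j(r)\ge y_{j-2}(r)>y_j(r)-\eta\ge p-\eta>1-6\eta .$$
Hence, $r$ can be $j$-hit only if $\zeta=1$. By (3), Rule 1 applies with probability at most $(1-1/K)\,x(r)$, and $A\ge1$. ◀

▶ **Proposition 8.** *Given a fractional $L$-cut $x$ and an integer $K\ge24$, a set $S$ with*
$$\mathrm{SD}(G_S)\ge\frac{L}{3K+1}\qquad\text{and}\qquad c(S)\le\Big(1+\frac{26}{K^2}\Big)c(x)$$
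*can be found deterministically in time polynomial in the input size and $K$.*

**Proof.** By Lemmas 5–7, the random set $S$ always satisfies the first inequality and satisfies the second in expectation. There are $2K$ choices of $(o,\zeta)$. For each of them, (2) shows that the membership of an arc in $S$ changes at only a constant number of values of $\theta_0$, and these values can be computed in polynomial time. We list all outcomes and return a cheapest one. ◀

It remains to choose $L$.

▶ **Theorem 9.** *For every fixed $\rho\ge2$, T-SDP-IP has a deterministic polynomial-time $(\rho,\beta)$-approximation with $\beta=1+\mathcal O(1/\rho^2)$. One can take $\beta=2$ for all $\rho\ge2$, and $\beta=1+270/\rho^2$ for $\rho\ge73$.*

**Proof.** If $s$ can be separated from $t$ within the budget, the minimum cut algorithm of [4, Section 3.1] finds an optimal solution. Otherwise, $\mathrm{OPT}$ is one of the at most $m^2$ differences between an arrival time and a start time. Let $L$ be the largest positive such difference for which a fractional $L$-cut of cost at most $B$ exists. If $\mathrm{OPT}>0$, the incidence vector of an optimal solution shows that $L$ exists and $L\ge\mathrm{OPT}$. If $L$ does not exist, we may therefore return the empty set.

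Proposition 4 with $K=1$ gives $\beta=2$. For $\rho\ge73$, apply Proposition 8 with $K:=\lfloor(\rho-1)/3\rfloor\ge24$. Then $3K+1\le\rho$ and $K\ge(\rho-4)/3\ge0.315\rho$, so $26/K^2\le270/\rho^2$. ◀

▶ **Corollary 10.** *For unit costs and $B\ge1$, T-SDP-IP has a polynomial-time $(\mathcal O(\sqrt B),1)$-approximation.*

**Proof.** We may assume that $B$ is an integer with $B\le m$. Choose $L$ as above and apply Proposition 8 with $K:=\max\{24,\lceil\sqrt{27B}\rceil\}$. Then $|S|\le B+26B/K^2<B+1$, so $|S|\le B$. ◀

### 3.3 A Matching Hardness Result

We reduce from a gap version of DAG vertex deletion.

▶ **Theorem 11** (Svensson [14])**.** *Assume the UGC. For every fixed integer $k\ge2$, it is $\mathcal{NP}$-hard to distinguish the following cases for a directed acyclic graph $H$ with $n'$ vertices.*

- *Yes: There is a set $Z$ of at most $2n'/k$ vertices such that $H-Z$ has no path with $k$ vertices.*
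- *No: Every set of at least $n'/k$ vertices contains a path with $k$ vertices.*

This follows from [14, Theorem 1.1] with $\epsilon=1/k$. Its completeness case retains $k-1$ disjoint sets of size at least $(1-\epsilon)n'/k$ each, so it deletes at most $2n'/k$ vertices. Its soundness case provides paths with $(n')^{1-\epsilon}$ vertices, which is at least $k$ except on instances of constant size.

Given any directed graph $H$ with $n'$ vertices and integers $k,T\ge2$, we construct a temporal graph $G(H,k,T)$. All traversal times are $0$. As in the gadgets of [2, 4], information is encoded by the position at which a path is cut. For every vertex $v$ of $H$, we create the following nodes and unit-cost arcs.

- There are *memory nodes* $u_{v,1},\dots,u_{v,k}$. Each has an *entry arc* from $s$ at every time $0,\dots,T-1$ and an *exit arc* to $t$ at every time $1,\dots,T$.
- There are *line nodes* $w_{v,1},\dots,w_{v,k}$. For each $i\in\{0,\dots,T\}$, *line $i$* of $v$ is a path $s\to w_{v,1}\to\dots\to w_{v,k}\to t$ consisting of $k+1$ arcs at time $i$.

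We also add the following arcs, called *links*, which will be too expensive to remove.

- At time $0$, there is a link $u_{v,\ell}\to w_{v,\ell}$ for all $v$ and $\ell$.
- At time $T$, there is a link $w_{v,\ell}\to u_{v',\ell+1}$ for every arc $(v,v')$ of $H$ and every $\ell<k$.
- At time $T$, there are links $s\to u_{v,1}$ and $w_{v,k}\to t$ for all $v$.

The graph is acyclic. A topological order lists $s$ first and $t$ last, and sorts the other nodes by $\ell$, with memory nodes before line nodes for equal $\ell$.

Pair the entry arc of each memory node at time $i-1$ with its exit arc at time $i$. These pairs and the lines partition the unit-cost arcs of $v$ into
$$b:=kT+T+1$$
temporal $s$-$t$-paths of duration at most $1$, the *basic paths* of $v$.

The lines carry a value in $\{1,\dots,k\}$ from time $0$ to time $T$, and the memory nodes carry it back. This has a fixed cost of about $kT$ per vertex. We will need $k=\Theta(T)$, which explains the square in the lower bound.

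▶ **Lemma 12.** *Let $G=G(H,k,T)$ for an acyclic graph $H$. If $H-Z$ has no path with $k$ vertices, then there is a set $S$ of $n'b+(T+1)|Z|$ arcs, none of them a link, with $\mathrm{SD}(G_S)\ge T$.*

**Proof.** For $v\notin Z$, let $h(v)\in\{1,\dots,k-1\}$ be the largest number of vertices on a path of $H-Z$ that ends in $v$. For $v\in Z$, let $h(v):=k$. The set $S$ consists of

- all exit arcs of $u_{v,\ell}$ for $\ell\le h(v)$, and all entry arcs of $u_{v,\ell}$ for $\ell>h(v)$,
- the arc $w_{v,h(v)}\to w_{v,h(v)+1}$ of every line of every $v\notin Z$, and
- the first and the last arc of every line of every $v\in Z$.

It has the stated size. Define
$$X:=\{s\}\cup\{u_{v,\ell}:\ell\le h(v)\}\cup\{w_{v,\ell}:v\notin Z,\ \ell\le h(v)\},\qquad Y:=X\cup\{w_{v,\ell}:v\in Z\}.$$
If $v\notin Z$, then $h(v)<k$, and $h(v')\ge h(v)+1$ for every arc $(v,v')$ of $H$. Since also $h\ge1$, no link at time $T$ leaves $X$. Every unit-cost arc that leaves $X$ or $Y$ belongs to $S$, and no link at time $0$ leaves $Y$.

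In $G_S$, the set $X$ can thus be left only at time $0$, and $Y$ only at time $T$. An $s$-$t$-path must leave both sets, so its duration is at least $T$. ◀

For the converse, let $S$ be a set without links such that $\mathrm{SD}(G_S)>1$. It meets every basic path. Call a vertex $v$ *tight* if $S$ contains exactly one arc of each basic path of $v$. Then
$$|S|\ge n'b+|\{v: v\text{ is not tight}\}|. \tag{7}$$

▶ **Lemma 13.** *For any directed graph $H$ and any such set $S$, there is no walk $(v_1,\dots,v_k)$ in $H$ all of whose vertices are tight.*

**Proof.** Call $v$ *$\ell$-active* if the exit arc of $u_{v,\ell}$ at time $T$ belongs to $S$. The link $s\to u_{v,1}$ forces every vertex to be $1$-active. Let $v$ be tight and $\ell$-active. We show that $\ell<k$ and that all out-neighbors of $v$ are $(\ell+1)$-active, which implies the lemma.

First, consider $u_{v,\ell}$. If its exit arc at time $i$ belongs to $S$, then its entry arc at time $i-1$ does not, by tightness. If $i-1\ge1$, its exit arc at time $i-1$ must then belong to $S$, as otherwise a path of duration $0$ would remain. Descending from $i=T$, we conclude that the entry arc at time $0$ is present in $G_S$.

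Next, let $\pi_i\in\{0,\dots,k\}$ be the number of line nodes that precede the unique removed arc on line $i$ of $v$. If $\pi_0<\ell$, we could travel from $s$ through $u_{v,\ell}$ to $w_{v,\ell}$ and continue along line $0$ to $t$, all at time $0$. Hence, $\pi_0\ge\ell$. If $\pi_{i+1}<\pi_i$, we could follow line $i$ to $w_{v,\pi_i}$, wait for one time unit, and follow line $i+1$ to $t$, which gives a path of duration $1$. Hence, $\pi_T\ge\dots\ge\pi_0\ge\ell$.

So $w_{v,\ell}$ can be reached from $s$ in $G_S$ using only arcs at time $T$. The link $w_{v,k}\to t$ excludes $\ell=k$. For every out-neighbor $v'$ of $v$, the link $w_{v,\ell}\to u_{v',\ell+1}$ forces $v'$ to be $(\ell+1)$-active. ◀

The two lemmas yield the lower bound.

▶ **Theorem 14.** *Assume the UGC and $\mathcal P\ne\mathcal{NP}$. For every fixed $\rho\ge1$, T-SDP-IP has no polynomial-time $(\rho,\beta)$-approximation with*
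$$\beta\le1+\frac1{66\rho^2}.$$
*This holds on acyclic graphs with unit costs, both when all traversal times are zero and when all are positive.*

**Proof.** Let $T:=\lfloor\rho\rfloor+1$ and $k:=4(T+1)\ge12$. Then
$$b=(T+1)(4T+1)\le(\rho+2)(4\rho+5)\le27\rho^2 .$$
Given an instance $H$ from Theorem 11, construct $G=G(H,k,T)$ and set $B:=n'(b+1/2)$. Represent every link by $\lceil2B\rceil+1$ parallel unit-cost copies. A set of at most $\beta B$ arcs leaves a copy of every link, so we may disregard the copies that it contains. The instance has polynomial size, and
$$\beta B\le n'\Big(b+\frac12+\frac{27.5}{66}\Big)=n'b+\frac{11}{12}n'. \tag{8}$$

In the Yes case, Lemma 12 gives a set of at most $n'b+2n'(T+1)/k=B$ arcs, so $\mathrm{OPT}\ge T>\rho$. A $(\rho,\beta)$-approximation therefore returns a set $S$ with $\mathrm{SD}(G_S)>1$.

In the No case, suppose that $|S|\le\beta B$ and $\mathrm{SD}(G_S)>1$. By Lemma 13, fewer than $n'/k\le n'/12$ vertices are tight. Then (7) gives $|S|>n'b+\frac{11}{12}n'$, contradicting (8). Testing whether the returned set satisfies $\mathrm{SD}(G_S)>1$ thus distinguishes the two cases.

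For positive traversal times, we perturb along a topological numbering $\sigma$ of $G$, following [4]. An arc from $z$ to $z'$ at time $i$ receives start time $i+\varepsilon\sigma(z)$ and traversal time $\varepsilon(\sigma(z')-\sigma(z))$. The temporal paths remain the same, and every $s$-$t$-path becomes longer by $\delta:=\varepsilon(\sigma(t)-\sigma(s))$. Choose $\varepsilon>0$ so small that $T+\delta>\rho(1+\delta)$, and test whether $\mathrm{SD}(G_S)>1+\delta$. ◀

### 3.4 An Unconditional Example

Applied to a graph with loops, the same construction shows the limits of the linear relaxation.

▶ **Theorem 15.** *For every integer $T\ge2$, there is an acyclic instance with unit costs and budget $B=4T^2+6T+3$ that has a fractional $T$-cut of cost $B$ and satisfies $\mathrm{OPT}\le1$.*

**Proof.** Let $H$ consist of two vertices with one loop each, and let $k:=2(T+1)$. Then $b=(T+1)(2T+1)$ and $B=2b+1$. Take $G(H,k,T)$ with $B+1$ copies of every link. If $|S|\le B$ and $\mathrm{SD}(G_S)>1$, then neither vertex is tight by Lemma 13. By (7), $|S|\ge2b+2$, a contradiction. Hence, $\mathrm{OPT}\le1$.

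Let $x$ be $0$ on links and $1/k$ on line arcs. At $u_{v,\ell}$, let it be $(\ell-1)/k$ on entry arcs and $1-(\ell-1)/k$ on exit arcs. Its cost is $2(b+(T+1)/k)=B$.

An $s$-$t$-path $P$ of duration less than $T$ avoids time $T$ or avoids time $0$. Assign the potential $0$ to $s$, the potential $1$ to $t$, and $(\ell-1)/k$ to $u_{v,\ell}$. Assign $(\ell-1)/k$ to $w_{v,\ell}$ if $P$ avoids time $T$, and $\ell/k$ otherwise. In both cases, the potential increases by at most $x(r)$ along every arc $r$ of $P$. So the values of $x$ on $P$ sum to at least $1$. ◀

On these instances, a rounding that loses a factor less than $T$ in the duration must increase the cost by a factor of at least $1+1/B=1+\Omega(1/T^2)$. A rounding that respects the budget must lose a factor $T=\Omega(\sqrt B)$.

## 4 Extensions

We now examine two further settings from [4]: restricted underlying graphs and bounded waiting times.

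### 4.1 Series-Parallel Graphs

Series-parallel graphs are built from single arcs by series and parallel compositions. In extension-parallel graphs, every series composition has a single arc as one of its operands. On the latter class, T-SDP-IP and T-STP-IP are polynomial-time solvable [4, Theorem 17]. We show that the restriction on series compositions cannot be dropped.

Let an undirected graph with edge set $E\neq\emptyset$ and an integer $B'$ form an instance of vertex cover. Name its vertices $2,4,\dots,N$, and set $B:=|E|+B'$. The temporal graph has nodes $s$, $a$, $t$, and $z_e$ for $e\in E$. Its arcs are as follows.

| Arc | Index range | From, to | Start time | Traversal time | Cost |
|---|---|---|---|---|---|
| $p_h$ | $1\le h\le N$ | $s,\ a$ | $2h$ | $N-h$ | $1$ for even $h$; $B+1$ for odd $h$ |
| $q_{e,i}$ | $i\in e\in E$ | $a,\ z_e$ | $N+i$ | $0$ | $1$ |
| $r_{e,i}$ | $i\in e\in E$ | $z_e,\ t$ | $2N+i$ | $i$ | $1$ |

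This graph is series-parallel. It remains so when each arc of cost $B+1$ is replaced by $B+1$ parallel unit-cost copies.

▶ **Theorem 16.** *T-SDP-IP and T-STP-IP are strongly $\mathcal{NP}$-hard on series-parallel graphs with unit costs in which every $s$-$t$-path has three arcs.*

**Proof.** The sequence $(p_h,q_{e,i},r_{e,i'})$ is a temporal path exactly if $h\le i$. Its duration is $2N+2(i'-h)$, and its traversal time is $N+(i'-h)$. Call it *short* if $i'\le h$. Destroying all short paths is equivalent to achieving a shortest duration above $2N$, and also to achieving a shortest traversal time above $N$. For $e=\{i,j\}$ with $i<j$, the short paths through $z_e$ are
$$(p_i,q_{e,i},r_{e,i}),\qquad(p_j,q_{e,j},r_{e,j}),\qquad(p_h,q_{e,j},r_{e,i})\ \text{ for } i\le h\le j .$$

Given a vertex cover $C$ of size at most $B'$, remove $p_i$ for all $i\in C$. For each edge $e=\{i,j\}$ with $i<j$, remove $q_{e,j}$ if $i\in C$, and $r_{e,i}$ otherwise. This destroys all short paths at cost at most $B$.

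Conversely, let $S$ destroy all short paths at cost at most $B$, and let $e=\{i,j\}$ with $i<j$. Since $p_{i+1}$ cannot be removed, $S$ contains an arc incident to $z_e$. If neither $p_i$ nor $p_j$ belongs to $S$, the first two paths above force two such arcs. Select all vertices $i$ with $p_i\in S$, together with one endpoint of every edge that they leave uncovered. This is a vertex cover of size at most $c(S)-|E|\le B'$. ◀

### 4.2 Waiting Time Constraints

For $\Delta\ge0$, a temporal path is *$\Delta$-restless* if it never waits for more than $\Delta$ at a node other than $s$ and $t$. As in [4, Section 4.2], paths need not be simple, and only $\Delta$-restless paths count toward the objective.

▶ **Theorem 17.** *For every $\Delta\ge0$, Theorem 9 and Corollary 10 hold for $\Delta$-restless paths. Assuming the UGC and $\mathcal P\ne\mathcal{NP}$, this version has no polynomial-time $(\rho,1+1/(66\rho^2))$-approximation for any fixed $\rho\ge1$.*

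**Proof.** Include the waiting bound in the relation "can follow". The relaxation remains solvable in polynomial time, Observation 3 still holds, and subdividing arcs introduces no waiting. The proofs of Propositions 4 and 8 then apply unchanged. The case $\mathrm{OPT}=\infty$ is handled by a minimum cut in the time-expanded graph of [4, Section 4.2].

For the lower bound, take the instance with zero traversal times from Theorem 14. At every node other than $s$ and $t$, add a loop with start time $i$ and traversal time $1$ for each $i\in\{0,\dots,T-1\}$, and treat these loops as links. Deleting the loops from an $s$-$t$-path gives a temporal path of the original graph with the same duration, so Lemma 12 remains valid. The paths used for (7) and Lemma 13 wait only from a time $i$ to time $i+1$, and the loops make them $0$-restless. The rest of the reduction is unchanged. ◀

## 5 Conclusion

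Assuming the UGC and $\mathcal P\ne\mathcal{NP}$, the additional budget needed to approximate T-SDP-IP within a fixed factor $\rho\ge2$ in polynomial time is a $\Theta(1/\rho^2)$ fraction of $B$. Relative to the natural linear relaxation, the same order holds unconditionally.

We have not optimized the constants, and it would be interesting to know whether $\rho^2$ times this fraction converges. If the budget must be respected, our results for unit costs exclude constant ratios under the same assumptions and achieve $\mathcal O(\sqrt B)$. By Theorem 15, a better dependence on $B$ requires a stronger bound on the optimum than the relaxation used here.

## References

1. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180, 1994.
2. C. Bentz. On the hardness of finding near-optimal multicuts in directed acyclic graphs. *Theoretical Computer Science*, 412(39):5325–5332, 2011.
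3. K. A. Berman. Vulnerability of scheduled networks and a generalization of Menger's Theorem. *Networks*, 28(3):125–134, 1996.
4. J. Boeckmann, C. Thielen, and A. Wittmann. Complexity of the temporal shortest path interdiction problem. In *Proceedings of SAND*, 2023. doi:10.4230/LIPIcs.SAND.2023.9.
5. C. Burch, R. Carr, S. Krumke, M. Marathe, C. Phillips, and E. Sundberg. A decomposition-based pseudoapproximation algorithm for network flow inhibition. In *Network Interdiction and Stochastic Integer Programming*, pages 51–68. Kluwer, 2003.
6. R. Dondi and M. Lafond. Novel complexity results for temporal separators with deadlines. In *Proceedings of WADS*, 2025. arXiv:2503.03568.
7. N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25(2):235–251, 1996.
8. H. A. Harutyunyan, K. Koupayi, and D. Pankratov. Temporal separators with deadlines, 2023. arXiv:2309.14185.
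9. D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136, 1985.
10. L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, V. Gurvich, G. Rudolf, and J. Zhao. On short paths interdiction problems: Total and node-wise limited interdiction. *Theory of Computing Systems*, 43(2):204–233, 2008.
11. S. Khot. On the power of unique 2-prover 1-round games. In *Proceedings of STOC*, pages 767–775, 2002.
12. E. Lee. Improved hardness for cut, interdiction, and firefighter problems. In *Proceedings of ICALP*, 2017.
13. OpenAI. The Unique Games Theorem. Preprint, September 2026. Available at github.com/openai/math.
14. O. Svensson. Hardness of vertex deletion and project scheduling. *Theory of Computing*, 9:759–781, 2013. Theorem numbers refer to arXiv:1206.3408.
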